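# A Threshold for Global Linear Convergence in a Variational Model for Multiplicative Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Lu [Numer. Math. Theor. Meth. Appl., 15 (2022), pp. 125-140] proved that their alternating algorithm for multiplicative noise removal converges to a fixed point under the artificial constraint $u\le 2f$, where $f$ is the observed image. We analyze the same algorithm on the natural box $0\le u\le 1$, where it still converges for all parameters. We introduce an explicit number $\Theta$ depending only on the penalty parameter $\alpha_1$ and the TV parameter $\alpha_2$. If $\Theta\le1$, the limit is the unique global minimizer for all positive data and all initial guesses. If $\Theta<1$, the convergence is linear, with constants independent of the data and the image size. Under the constraint of Liu and Lu, both conclusions hold for all parameters. For $\alpha_1>3/2$ the threshold on the natural box is sharp. When $\Theta>1$, uniqueness fails for some data, and for fixed rational parameters it is NP-hard to minimize the energy of an $N$-pixel image within an additive error $N^{1-\varepsilon}$. A corresponding dichotomy holds for the discrete Aubert-Aujol model with isotropic TV and $u\le1$.

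**AMS subject classifications:** 65K10, 68U10, 90C26, 68Q17

**Key words:** Multiplicative noise, total variation, alternating minimization, linear convergence, NP-hardness.

## 1. Introduction

Variational methods restore an image by balancing a data fitting term against a regularizer. For additive Gaussian noise, the Rudin-Osher-Fatemi model [17] combines a quadratic fidelity with the total variation (TV). It is strictly convex, so the restored image does not depend on the initial guess of the solver.

The situation is different for the multiplicative Gamma noise of radar and ultrasound imaging. For an observation $f>0$, Aubert and Aujol [3] derived the AA model

$$\min_u\int\Big(\log u+\frac fu\Big)dx+\lambda\int|Du|.$$

Its fidelity is convex only for $u\le2f$, and their uniqueness result assumes $u<2f$. Convex substitutes have been obtained by regularizing $\log u$ [10, 18] or by adding a penalty [9]. For the nonconvex fidelity itself, Li, Lou and Zeng [13] proved convergence of a difference of convex algorithm to a stationary point. Recently, Yang, Ratti and Guo [20] proved convergence of a mirror descent method, with a learned regularizer and a box constraint, to a critical point. They use the Kurdyka-Łojasiewicz (KL) theory [2, 6], which by itself gives neither global optimality nor an explicit rate.

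Global minimizers can be computed by graph cuts for anisotropic TV with finitely many gray levels [8, 11], and there is a convex lifting in the continuum [16]. These exactness results do not cover the usual isotropic forward difference TV. In the opposite direction, Alexeev and Ward [1] proved NP-hardness for a nonconvex regularizer combined with a general forward operator.

The closest work is that of Liu and Lu [14]. They couple the AA fidelity to isotropic TV through a quadratic penalty and minimize alternately. Their Theorem 3.1 gives convergence to a fixed point, without a rate, on the box $0\le u\le\min\{2f,1\}$. They note that this box is a technical device, and they use $0\le u\le1$ in their main experiments.

In this paper we determine when their algorithm is a global method on the natural box. With their parameters $\alpha_1,\alpha_2$, put

$$\tau=\frac1{2\alpha_1},\quad \kappa=(2+\sqrt2)\alpha_2,\quad 
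\Theta=\max_{0\le r\le\kappa}2r(1-\tau r)=\begin{cases}2\kappa-\kappa^2/\alpha_1,&\kappa\le\alpha_1,\\ \alpha_1,&\kappa>\alpha_1.\end{cases}\tag{1.1}$$

Theorem 3.1 below gives convergence to the unique global minimizer when $\Theta\le1$, and an explicit linear rate when $\Theta<1$. On the box of [14] it gives both for all parameters. Theorem 4.1 is a converse on the natural box, valid if $\alpha_1>3/2$ or $\kappa\le\alpha_1$. As soon as $\Theta>1$, the limit can depend on the initial guess, and for rational parameters no polynomial time algorithm finds near-minimizers for all data unless P = NP.

Section 2 recalls the model and the algorithm. Section 3 contains the convergence analysis, Section 4 proves sharpness, and Section 5 concludes.

## 2. The variational model and the alternating algorithm

An image has $N=n^2$ pixels $i=(x,y)\in(\mathbb Z/n\mathbb Z)^2$. As in [14],

$$D_iu=\big(u(x+1,y)-u(x,y),\ u(x,y+1)-u(x,y)\big),\qquad\|u\|_{TV}=\sum_i|D_iu|.$$

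Both $|\cdot|$ and $\|\cdot\|$ denote Euclidean norms. The data $f\in(0,\infty)^N$ are arbitrary and may exceed $1$. Let $h_f(w)=\log w+f/w$. Writing $w=e^z$ for the logarithmic variable $z$ of [14], the model reads

$$\min_{w>0,\ u\in\Omega}E(w,u)=\sum_ih_{f_i}(w_i)+\alpha_1\|u-w\|^2+\alpha_2\|u\|_{TV},\tag{2.1}$$

where $\Omega$ is either $\Omega_1=[0,1]^N$ or $\Omega_f=\{u:0\le u\le\min\{2f,1\}\}$. The sublevel sets of $E$ are compact, so a minimizer exists.

**Algorithm 2.1** ([14]). Choose $u^{(0)}\in\mathbb R^N$. For $k=1,2,\dots$, compute

$$w^{(k)}\in R(u^{(k-1)}):=\operatorname*{argmin}_{w>0}E(w,u^{(k-1)}),\qquad u^{(k)}=S(w^{(k)}):=\operatorname*{argmin}_{u\in\Omega}E(w^{(k)},u).$$

Both subproblems are solved exactly. The operator $S$ is the proximal operator of a convex function, hence nonexpansive. The set $R(u)$ may have several elements, and any choice is allowed. Each $w\in R(u)$ satisfies

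$$u_i=w_i+\tau h_{f_i}'(w_i).\tag{2.2}$$

In particular, $w_i$ lies between $u_i$ and $f_i$. For $r=h_f'(w)$ we have

$$f=w-rw^2,\qquad 2rw=2\Big(1-\frac fw\Big),\qquad h_f''(w)=\frac{2f-w}{w^3}=\frac{1-2rw}{w^2}.\tag{2.3}$$

## 3. Convergence of the iterative algorithm

We begin with the notion of fixed point for the set-valued operator $T=SR$, and with the form of the KL inequality that we need.

**Definition 3.1.** *If $w\in R(u)$ and $u=S(w)$, then $(w,u)$ is a fixed pair and $u$ is a fixed point of $T$.*

Every global minimizer of (2.1) is a fixed pair.

**Proposition 3.1** ([5], [6, Lemma 6]). *Let $F$ be proper, lower semicontinuous and definable in an o-minimal structure, with a constant finite value $F_*$ on a compact set $\mathcal K$. There are $\epsilon>0$ and a continuous concave function $\varphi$ on $[0,\epsilon)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\epsilon)$, such that*

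$$\varphi'(F(x)-F_*)\operatorname{dist}(0,\partial F(x))\ge1$$

*whenever $\operatorname{dist}(x,\mathcal K)<\epsilon$ and $F_*<F(x)<F_*+\epsilon$. Here $\partial$ is the limiting subdifferential.*

This applies to $E$, extended by $+\infty$, because the real exponential field is o-minimal [19]. The first lemma follows the standard argument of [2, 6].

**Lemma 3.1.** *We have $\sum_k\|u^{(k)}-u^{(k-1)}\|<\infty$, and every cluster point of $(w^{(k)},u^{(k)})$ is a fixed pair.*

*Proof.* Let $E_k=E(w^{(k)},u^{(k)})$ and $\Delta_k=\|u^{(k)}-u^{(k-1)}\|$. Strong convexity in $u$ and the optimality conditions give

$$E_k-E_{k+1}\ge\alpha_1\Delta_{k+1}^2,\qquad\big(2\alpha_1(u^{(k-1)}-u^{(k)}),0\big)\in\partial E(w^{(k)},u^{(k)}).$$

Thus $E_k$ decreases to a limit $E_\infty$, which is the value of $E$ on the compact set of cluster points. If some $E_k$ equals $E_\infty$, then $u^{(k)}$ is eventually constant.

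Otherwise put $\varphi_k=\varphi(E_k-E_\infty)$. For large $k$, Proposition 3.1 and concavity give $\Delta_{k+1}^2\le2\Delta_k(\varphi_k-\varphi_{k+1})$. Hence $\Delta_{k+1}\le\Delta_k/2+\varphi_k-\varphi_{k+1}$, and summation proves the first claim. The second follows by passing to the limit in the inequalities defining $R$ and $S$. $\square$

Global optimality rests on a pointwise residual bound, of a type familiar in regularized least squares [15].

**Lemma 3.2.** *If $u=S(w)$ with $w>0$, then $u_i\le w_i+\tau\kappa$ for all $i$.*

*Proof.* We may assume $u_i>0$. Lowering $u_i$ by a small $t>0$ is feasible and raises $\|u\|_{TV}$ by at most $(2+\sqrt2)t$. Optimality gives $(u_i-w_i)/\tau\le\kappa$. $\square$

Next we show that the iteration drives every pixel into the convex region of the fidelity.

**Lemma 3.3.** *Let $r_i^{(k)}=h_{f_i}'(w_i^{(k)})$. Then $2r_i^{(k)}w_i^{(k)}\le\theta$ for all $i$ and all $k>k_0$ in each of the following cases:*

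1. *$\Theta<1$, $\theta=(1+\Theta)/2$ and $k_0=1+\lceil8\alpha_1/(1-\Theta)\rceil$;*
2. *$\Omega=\Omega_f$, $\theta=2/(2+\tau)$ and $k_0=1$.*

*Proof.* We omit the index $i$. By (2.2), $w^{(k)}+\tau r^{(k)}\le1$ for $k\ge2$.

For case (1), suppose that $2r^{(k)}w^{(k)}>\theta$ for some $k\ge2$. Then $r^{(k)}>0$, $w^{(k)}<1$ and $2r^{(k)}(1-\tau r^{(k)})>\theta$. The function $2r(1-\tau r)$ is at most $\Theta$ on $[0,\kappa]$ and has derivative at most $2$ for $r\ge0$. Hence $r^{(k)}>\kappa+(1-\Theta)/4$. Lemma 3.2 gives

$$w^{(k)}=u^{(k-1)}-\tau r^{(k)}<w^{(k-1)}-\tau(1-\Theta)/4.$$

By (2.3), $2rw$ increases with $w$, so the bound also fails at step $k-1$. Repeating the argument down to step $2$ yields $0<w^{(k)}<1-(k-2)\tau(1-\Theta)/4$. Therefore $k\le k_0$.

For case (2), let $k\ge2$ and omit the superscript. We may assume $r>0$, so that $w\le1$. From $w+\tau r\le2f=2w-2rw^2$ we get $0<\tau rw\le w^2(1-2rw)\le1-2rw$, which is the claim. $\square$

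**Lemma 3.4.** *Let $0\le\theta<1$, $u,\tilde u\in\Omega$, $w\in R(u)$ and $\tilde w\in R(\tilde u)$. Suppose that $2w_ih_{f_i}'(w_i)\le\theta$ and $2\tilde w_ih_{f_i}'(\tilde w_i)\le\theta$ for all $i$. Then*

$$\|w-\tilde w\|\le\frac{\|u-\tilde u\|}{1+\min\{\tau(1-\theta),1\}}.$$

*Proof.* Fix a pixel, omit its index, and put $r=h_f'(w)$. If $r\ge0$, then $w\le1$ and $h_f''(w)\ge1-\theta$ by (2.3). If $r<0$, then $w\le b:=1+\tau|r|$ and $b^2\le1+2\tau|r|b$. Thus

$$h_f''(w)=\frac1{w^2}+\frac{2|r|}{w}\ge\frac{1+2|r|b}{b^2}\ge\min\{1,1/\tau\}.$$

The same bounds hold at $\tilde w$. Both points lie in $(0,2f)$, where $h_f''$ decreases. So $h_f''\ge\min\{1-\theta,1/\tau\}$ between them, and (2.2) gives the result. $\square$

These lemmas lead to the convergence theorem.

**Theorem 3.1.** *Let $f>0$, $\alpha_1,\alpha_2>0$ and $u^{(0)}$ be arbitrary, and let $\Omega$ be $\Omega_1$ or $\Omega_f$.*

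1. *The sequence $u^{(k)}$ of Algorithm 2.1 converges to a fixed point $u^*$ of $T$.*
2. *If $\Theta\le1$ or $\Omega=\Omega_f$, there is exactly one fixed pair $(w^*,u^*)$. It is the unique global minimizer of (2.1), and $(w^{(k)},u^{(k)})\to(w^*,u^*)$.*
3. *If $\Theta<1$ or $\Omega=\Omega_f$, then for all $k>k_0$,*

$$\|u^{(k)}-u^*\|\le\|w^{(k)}-w^*\|\le\varrho\|u^{(k-1)}-u^*\|,\qquad \frac{\|u^{(k)}-u^*\|}{\sqrt N}\le\varrho^{\,k-k_0},$$

*where one may take*

$$\begin{aligned}
\varrho^{-1}&=1+\min\Big\{\frac{1-\Theta}{4\alpha_1},1\Big\},&k_0&=1+\Big\lceil\frac{8\alpha_1}{1-\Theta}\Big\rceil&&\text{if }\Theta<1,\\
\varrho^{-1}&=1+\min\Big\{\frac{\tau^2}{2+\tau},1\Big\},&k_0&=1&&\text{if }\Omega=\Omega_f.
\end{aligned}$$

*Proof.* Part (1) follows from Lemma 3.1.

A fixed pair is a constant run of the algorithm. If $\Omega=\Omega_f$, it satisfies $w\le2f$ by Lemma 3.3 and (2.3). If $\Theta\le1$, then $r_i=h_{f_i}'(w_i)=(u_i-w_i)/\tau\le\kappa$ by Lemma 3.2. Either $r_i<0$ or $2r_iw_i\le2r_i(1-\tau r_i)\le1$, so again $w\le2f$.

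Since $h_f'$ is strictly increasing on $(0,2f]$, two distinct fixed pairs would satisfy $\|u-\tilde u\|>\|w-\tilde w\|$ by (2.2). This contradicts the nonexpansiveness of $S$. Together with Lemma 3.1, this proves (2).

For (3), apply Lemma 3.3 to the given run and to the constant run $(w^*,u^*)$. Then use Lemma 3.4 and the nonexpansiveness of $S$. $\square$

The condition $\Theta\le1$ holds for every $\alpha_2$ if $\alpha_1\le1$. For $\alpha_1>1$ it is equivalent to

$$\alpha_2\le\frac{\alpha_1-\sqrt{\alpha_1^2-\alpha_1}}{2+\sqrt2}.\tag{3.1}$$

## 4. Sharpness of the threshold

Throughout this section we assume

$$\Theta>1,\qquad\text{and either }\ \alpha_1>3/2\ \text{ or }\ \kappa\le\alpha_1.\tag{4.1}$$

Eliminating $w$ from (2.1) gives

$$J(u)=\sum_i\psi_{f_i}(u_i)+\alpha_2\|u\|_{TV},\qquad\psi_f(t)=\min_{w>0}\Big\{h_f(w)+\frac{(t-w)^2}{2\tau}\Big\}.$$

In the lemmas we also allow $\tau=0$, that is, $\alpha_1=\infty$. Then $\psi_f=h_f$, $\psi_f(0)=+\infty$, $\Theta=2\kappa$, and $J$ is the discrete AA functional. In all cases $\psi_f$ is nonincreasing on $[0,f]$ and nondecreasing on $[f,\infty)$. The letters $c,C$ denote positive constants depending only on $\tau,\alpha_2$.

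We encode the question whether an integer system $As=0$ has a solution $s\in\{\pm1\}^p$. Each sign is stored in a flat rectangle, to which one dark pixel gives two preferred gray levels. Below the rectangles, isotropic TV enforces a linear recursion that evaluates $As$.

### 4.1. Two properties of the fidelity

The first lemma produces the dark pixel. It is the only place where (4.1) is used.

**Lemma 4.1.** *There are $0<f_*<\bar c<1$, $\sigma>0$ and $\bar q\in(0,\kappa]$ such that $G(b)=\min_{t\ge0}\{\psi_{f_*}(t)+\kappa|t-b|\}$ satisfies*

$$\big|G(\bar c+\zeta)-G(\bar c)-\bar q\zeta+\sigma|\zeta|\big|\le C\zeta^2\qquad(\zeta\in\mathbb R).\tag{4.2}$$

*For fixed rational $\tau,\alpha_2$, these four numbers can be computed within $\epsilon$ in time polynomial in $1/\epsilon$.*

*Proof.* Since $G$ is Lipschitz, it suffices to prove (4.2) for small $\zeta$.

First let $\tau>0$, and let $\mathcal H(a)=\min_t\{t^2/(2\tau)+\kappa|a-t|\}$ be the Huber function. For a rational $\bar c<1$ close to $1$ and $0<f\le\bar c$, put $\Phi_f(w)=h_f(w)+\mathcal H(\bar c-w)$. Its minimizers lie in $[f,\bar c]$. On $(0,\bar c]$,

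$$\Phi_f'(w)=\frac{F(w)-f}{w^2},\qquad F(w)=w-w^2\min\Big\{\kappa,\frac{\bar c-w}\tau\Big\}.$$

We claim that $F'$ is negative somewhere. If $2\kappa(1-\tau\kappa)>1$, this holds on the nonempty interval $(1/(2\kappa),\bar c-\tau\kappa)$. Otherwise (4.1) gives $\tau\kappa>1/2$ and $\tau<1/3$. Then $2\tau\kappa(1-\tau\kappa)\le\tau<1/3$ forces $\tau\kappa>2/3$, so $F'(\bar c/3)=1-\bar c^2/(3\tau)<0$.

Excluding finitely many values of $\bar c$, we may assume that $\bar c^2\ne3\tau$ and that neither one-sided derivative of $F$ vanishes at the junction $\bar c-\tau\kappa$. Then $F'$ changes sign at each of its zeros.

Suppose that every $\Phi_f$ had a single minimizer $w(f)$. This function would be continuous, and injective because $F(w(f))=f$. Also $w(\bar c)=\bar c$. Moreover $w(f)\to0$ as $f\to0$, since $\log w(f)\le\Phi_f(f)\to-\infty$. Hence $F$ would be increasing on $(0,\bar c]$, a contradiction.

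So for some $f_*\in(0,\bar c)$, the function $\Phi_{f_*}$ has several minimizers $w_j$. They are finitely many roots of $F=f_*$ in $(0,\bar c)$. At each of them $F-f_*$ changes sign from negative to positive, so both one-sided derivatives of $F$ are positive. Consequently,

$$\Phi_{f_*}(w)\ge\min\Phi_{f_*}+c\min_j(w-w_j)^2\quad\text{on }[f_*,1].$$

At most one $w_j$ lies in $(0,\bar c-\tau\kappa]$, because $F$ is strictly concave there. Thus the slopes $\mathcal H'(\bar c-w_j)\in(0,\kappa]$ are distinct.

Now $G(b)=\min_w\{h_{f_*}(w)+\mathcal H(b-w)\}$, and $\mathcal H'$ is Lipschitz. The quadratic growth above therefore gives

$$G(\bar c+\zeta)=G(\bar c)+\min_j\big\{\mathcal H'(\bar c-w_j)\zeta\big\}+O(\zeta^2).$$

This is (4.2), with $\bar q\pm\sigma$ the two extreme slopes.

For the computation, isolate the two extreme minimizers in fixed disjoint closed intervals with rational endpoints. The minimum of $\Phi_f$ on the left interval, minus its minimum on the right one, vanishes at $f_*$ and increases in $f$ at a rate bounded below. Grid search thus finds $f_*$, and then both minimizers, within the stated time.

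Finally let $\tau=0$, so that $\kappa>1/2$. Take a rational $f_*$ slightly below $1/(4\kappa)$. The function $h_{f_*}(t)-\kappa t$ has a local minimum at some $w_1$, then a local maximum, and then decreases to $-\infty$. It returns to its value at $w_1$ at a point $\bar c$, computable by bisection. We have $\bar c<1$, because in the limit $f_*=1/(4\kappa)$ the function is strictly decreasing and $w_1=1/(2\kappa)<1$. Near $\bar c$,

$$G(b)=\min\{h_{f_*}(b),\ h_{f_*}(w_1)+\kappa(b-w_1)\}.$$

The two branches meet at $\bar c$ with slopes $0<h_{f_*}'(\bar c)<\kappa$, which gives (4.2). $\square$

At every other pixel we prescribe a level $b$ and a slope $q$. Put $Q=2\alpha_2+\kappa$. Fix an integer $M\ge(1+\tau Q)(1+Q+\tau Q^2)$, a number $q_0>0$ with $4Mq_0\le1$ and $4\tau q_0\le\bar c$, and a positive rational $f_-\le\min\{f_*,\bar c/8\}$.

**Lemma 4.2.** *For $b\in[\bar c/2,1]$ and $q\in[-Q,q_0]$, let $w=b-\tau q$ and $f=\mathsf f(b,q):=w-qw^2$. Then $f\in[f_-,M]$. Uniformly in $b,q$, the function $B(t)=\psi_f(t)-\psi_f(b)-q(t-b)$ satisfies*

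$$B(t)\ge c(t-b)^2\ \text{ on }[0,M],\qquad B(t)=\tfrac12\gamma(b,q)(t-b)^2+O(|t-b|^3)\ \text{ as }t\to b,$$

*where $\gamma(b,q)=h_f''(w)/(1+\tau h_f''(w))$ is smooth and positive.*

*Proof.* We have $\bar c/4\le w\le1+\tau Q$ and $3w/4\le f\le M$. Recall that $x-1-\log x\ge(x-1)^2/(2\max\{1,x\})$ for $x>0$. For $0<\omega\le M$ this gives

$$g(\omega):=h_f(\omega)-h_f(w)-q(\omega-w)=\log\frac\omega w+\frac w\omega-1-q\frac{(\omega-w)^2}\omega\ge\frac{(\omega-w)^2}{4M^2}.$$

If $\tau=0$, then $B=g$ and we are done. If $\tau>0$ and $t\in[0,M]$, the minimizers defining $\psi_f(t)$ lie in $(0,M]$. Expanding the square yields

$$B(t)=\min_{0<\omega\le M}\Big\{g(\omega)+\frac{\big((t-b)-(\omega-w)\big)^2}{2\tau}\Big\}\ge\frac{(t-b)^2}{4M^2+2\tau}.$$

Comparison with $\omega=w$ shows that any minimizer satisfies $|\omega-w|\le C|t-b|$. Taylor expansion of $g$ at $w$ completes the proof. $\square$

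### 4.2. A linear recursion

Fix $\eta\in(0,1/2]$ with $1/\eta$ an integer and $3\alpha_2\eta\le q_0$. Let $A\in\mathbb Z^{m\times p}$ have columns $a_1,\dots,a_p$, and set

$$a_{p+1}=-\sum_{j\le p}a_j,\qquad\ell=\max\Big\{m,\ p+1,\ \max_{j\le p+1}\|a_j\|_\infty\Big\},\qquad\beta=\frac1{40\ell^3}.$$

The letter $P$ denotes a bound of the form $C\ell^C$, which may change from line to line.

Let $W=\max\{W_0,\,2m\lceil3m/\eta\rceil+1\}$, where the integer constant $W_0\ge4/\eta$ is fixed in Lemma 4.4. Put $L=(2p+3)W$ and $X_k=\{kW+1,\dots,(k+1)W\}$ for $0\le k\le2p+2$. We consider the recursion

$$V_y(x+1)=V_y(x)+\vartheta_y(x)\big(V_{y-1}(x)-V_y(x)\big),\qquad1\le y\le m,\tag{4.3}$$

with state $V=(V_1,\dots,V_m)$ and input $V_0$. The *block input* $(t_1,\dots,t_{p+1})$ equals $t_j$ on $X_{2j-1}$ and $0$ elsewhere.

**Lemma 4.3.** *In time polynomial in $\ell$, one can compute rational numbers $\vartheta_y(x)\in[-\eta,\eta]$, vanishing unless $1\le x<L$, with the following properties.*

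1. *For a block input, $V(L)=V(1)+\beta\sum_jt_ja_j$.*
2. *For zero input, $\|V(x')\|_\infty\le6m\|V(x)\|_\infty$ for all $x,x'$.*
3. *For a block input with all $|t_j|\le3$ and the initial state $V_y(1)=V_y^\circ:=-30\ell^2y(y+1)$, all gaps $g_y=V_{y-1}-V_y$ are positive for every $x$.*

*Proof.* We apply a linear map, let the input jump, and then undo the map, in the spirit of the register programs of [4].

A step in which only $\vartheta_y$ is nonzero changes only $V_y$ and multiplies $g_y$ by $1-\vartheta_y$. Let $r=\lceil3m/\eta\rceil$ and $1\le\lambda\le3m$. The $r$ steps with factors

$$\frac{r+i(\lambda-1)}{r+(i-1)(\lambda-1)}\in[1,1+\eta],\qquad i=1,\dots,r,$$

move $V_y$ along a segment and multiply $g_y$ by $\lambda$. Doing this with $\lambda=\lambda_y$ in the order $y=m,\dots,1$ gives the *sweep*

$$V_y\longmapsto V_{y-1}+\lambda_y(V_y-V_{y-1}),\qquad1\le y\le m,\tag{4.4}$$

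with the old values on the right. The reciprocal factors in reverse order undo it.

For the interface between $X_{k-1}$ and $X_k$, let $a=a_j$ if $k=2j-1$, and $a=0$ if $k$ is even. Define

$$d_0=1,\qquad d_y=1-\frac y{2m}+\beta[a]_y,\qquad b_y=d_{y-1}-d_y,\qquad\lambda_y=\frac{d_{y-1}}{b_y}.$$

Then $d_y>0$, $|2mb_y-1|\le1/(10\ell)$ and $1<\lambda_y<3m$. Perform the sweep in the last $mr$ steps inside $X_{k-1}$, and its inverse in the first $mr$ steps inside $X_k$. Set all other coefficients to zero, including those of the step across the interface.

Suppose the input jumps by $\Delta$ at the interface. Since $1-1/\lambda_y=d_y/d_{y-1}$, the whole passage adds $\Delta d_y$ to $V_y$. The two ends of $X_{2j-1}$ therefore add $\beta t_ja_j$ in total, proving (1).

For zero input, $V(x)$ is obtained from $V(1)$ by a map (4.4) with factors in $[1,3m]$. In the maximum norm, this map has norm at most $6m$ and its inverse has norm at most $1$. This proves (2).

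In case (3), before and after each passage we have $|g_y-60\ell^2y|\le3(2p+2)\le6\ell$. Hence

$$\Big|\frac{g_y}{120m\ell^2b_y}-y\Big|\le\frac29,$$

so $g_y/b_y$ is positive and strictly increasing in $y$. During a sweep started from such a state, the $y$th gap is a convex combination of $g_y$, $\lambda_yg_y$ and, if $y\ge2$,

$$\lambda_yg_y-(\lambda_{y-1}-1)g_{y-1}=d_{y-1}\Big(\frac{g_y}{b_y}-\frac{g_{y-1}}{b_{y-1}}\Big)>0.$$

An inverse sweep visits the same states as a sweep started from its final state. This proves (3). $\square$

### 4.3. Construction of the data

Let $H\ge6L$ be an integer, to be chosen later. *No bound $P$ depends on $H$.* A *cell* is a square of side $n_0=m+H+1+2/\eta$, with coordinates

$$1-\lfloor H/2\rfloor\le x\le n_0-\lfloor H/2\rfloor,\qquad-m\le y\le H+2/\eta.$$

We take $n$ to be a multiple of $n_0$ and repeat the following definitions in every cell.

We use the classical device of a dual field for TV, see [7]. Put $\chi(x)=\sum_{k=1}^{2p+2}(-1)^k\max\{0,1-\eta|x-kW|\}$ and

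$$\xi(x,y)=\begin{cases}(\vartheta_{-y}(x),1)\big/\sqrt{1+\vartheta_{-y}(x)^2},&-m\le y\le-1,\\ (\chi(x),0),&0\le y<H,\\ (0,-1+\eta(y-H)),&H\le y\le H+2/\eta.\end{cases}$$

Let $\operatorname{div}\xi(x,y)=\xi^1(x,y)-\xi^1(x-1,y)+\xi^2(x,y)-\xi^2(x,y-1)$. By inspection,

$$|\xi_i|\le1,\qquad-2\le\operatorname{div}\xi\le3\eta,\qquad\rho_i(u):=|D_iu|-\xi_i\cdot D_iu\ge(1-|\xi_i|)|D_iu|.\tag{4.5}$$

For $0\le k\le2p+2$, consider the rectangle $X_k\times\{0,\dots,H\}$ with central pixel $o_k=(kW+\lfloor W/2\rfloor,\lfloor H/2\rfloor)$. Let $Z_k$ be this rectangle without $o_k$ and without its upper right corner. Let $Z_k'$ be the rectangle without its last column and top row, so that $|\xi|\le1-\eta$ on $Z_k'$. We call $k=1,3,\dots,2p-1$ *active* and the other indices *passive*.

For $i=(x,y)\in Z_k$, put

$$\gamma_i=\gamma\big(\bar c,\alpha_2(\chi(x)-\chi(x-1))\big),\qquad\Gamma_k=\sum_{i\in Z_k}\gamma_i,\qquad\mu_i=\gamma_i/\Gamma_k.$$

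Each $\Gamma_k$ lies between $cWH$ and $CWH$, and all active $k$ give the same value $\Gamma$. Set $\delta=\sigma/\Gamma$. Below, $H$ is a sufficiently large polynomial in $\ell$, so that each of the finitely many quantities $P\delta^{1/6}$ that occur is small.

Let $\bar V$ solve (4.3) with $\bar V(1)=V^\circ$ and block input $(-2,\dots,-2)$. Since $\sum_{j\le p+1}a_j=0$, we have $\bar V(x)=V^\circ$ for $x\le1$ and for $x\ge L$. Define the reference image

$$\bar u(x,y)=\begin{cases}\bar c+2\delta+\delta\bar V_{-y}(x),&-m\le y\le-1,\\ \bar c+2\delta+\delta\bar V_0(x),&0\le y\le H,\\ \bar c/2,&y>H.\end{cases}\tag{4.6}$$

It equals $\bar c$ on the active rectangles.

Put $f_{o_k}=f_*$ for active $k$, and call every other pixel *regular*. At a regular pixel put

$$f_i=\mathsf f(\bar u_i,q_i),\qquad q_i=\begin{cases}\alpha_2(\operatorname{div}\xi)_i-\bar q\mu_i,&i\in Z_k,\ k\text{ active},\\ \alpha_2(\operatorname{div}\xi)_i,&\text{otherwise}.\end{cases}$$

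Lemma 4.2 applies by (4.5). Let $B_i$ be the corresponding remainder.

For an image $u$, write $v=u-\bar u$, $\zeta_k=\sum_{Z_k}\mu_iv_i$ and $\operatorname{osc}_k=\max_{Z_k}u-\min_{Z_k}u$. Summation by parts gives

$$J(u)=\text{const}+\sum_{\text{cells}}\mathcal E(u),\tag{4.7}$$

where the energy of one cell is

$$\mathcal E(u)=\sum_{i\text{ regular}}B_i(u_i)+\alpha_2\sum_i\rho_i(u)+\sum_{k\text{ active}}\big(\psi_{f_*}(u_{o_k})-G(\bar c)-\bar q\zeta_k\big).$$

The next lemma shows that each rectangle behaves like a single variable.

**Lemma 4.4.** *If the constant $W_0$ is large enough, then for every $k$ and every $u$,*

$$\sum_{i\in Z_k'}\rho_i(u)\ge(2+\sqrt2)\Big|u_{o_k}-\sum_{i\in Z_k}\mu_iu_i\Big|+\frac\eta4\operatorname{osc}_k.$$

*Proof.* Translate $o_k$ to the origin, near which $\xi=0$. Let $\nu$ be the measure with mass $1$ at each of $(-1,0)$, $(0,-1)$, and mass $1/\sqrt2$ at each of $(1,0)$, $(0,1)$. The three terms with $i=(0,0),(-1,0),(0,-1)$ sum to at least

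$$\sum_i\nu_i|u_{o_k}-u_i|\ge\Big|(2+\sqrt2)u_{o_k}-\sum_i\nu_iu_i\Big|.$$

Join every other pixel $i\in Z_k'$ to its two forward neighbors by edges of capacity $(1-|\xi_i|)/\sqrt2\ge\eta/\sqrt2$. This gives a connected graph on $Z_k$. Let $\operatorname{cap}(U)$ be the total capacity of the edges leaving a set $U$. By (4.5) and the coarea formula on this graph, the remaining terms sum to at least $\int\operatorname{cap}(\{u>t\})\,dt$. By integration over the level sets and the triangle inequality, it suffices to prove

$$\operatorname{cap}(U)\ge\big|\nu(U)-(2+\sqrt2)\mu(U)\big|+\eta/4\qquad(\emptyset\ne U\subsetneq Z_k).\tag{4.8}$$

Both sides are unchanged when $U$ is replaced by its complement. The inequality is clear if $\operatorname{cap}(U)\ge4$, so we may assume that fewer than $6/\eta$ edges are cut.

Consider the rows and columns of the rectangle, apart from the top row and the last column. These lines cover $Z_k$, and all but four are paths in the graph. Hence all but at most $K=6/\eta+4$ of them are uncut paths. Every uncut row meets every uncut column. Passing to the complement if necessary, all uncut paths avoid $U$, and therefore $|U|\le K^2$.

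Choose $W_0$ so large that $(2+\sqrt2)K^2\max_i\mu_i\le\eta/4$, and that all pixels within distance $K^2+2$ of the origin lie in $Z_k'$ and have $\xi=0$. If $\nu(U)=0$, then (4.8) follows from $\operatorname{cap}(U)\ge\eta/\sqrt2$.

Otherwise $U$ contains $j\ge1$ neighbors of the origin. From each of $(1,0)$ and $(0,1)$, take the rays going right and up. From each of $(-1,0)$ and $(0,-1)$, take the rays going left and down. These eight rays are edge-disjoint paths in the graph. A ray starting in $U$ leaves it within $K^2$ steps, through an edge of capacity $1/\sqrt2$. Thus $\operatorname{cap}(U)\ge\sqrt2\,j\ge j+\eta/4$, which implies (4.8). $\square$

**Lemma 4.5.** *There is a bound $P_1=C\ell^C$ such that, for $H$ a sufficiently large polynomial in $\ell$ and $\mathcal E_*=-p\sigma\delta/2+P_1\delta^2$, the following hold.*

1. *If $s\in\{\pm1\}^p$ and $As=0$, there is $u^s\in[f_-,1]^N$ such that, in every cell, $\mathcal E(u^s)\le\mathcal E_*$ and $u^s=\bar c+\delta s_j$ on $Z_{2j-1}$ for $j\le p$.*
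2. *If $u\in[0,M]^N$ and $\mathcal E(u)\le\mathcal E_*+\delta^2$ in some cell, there is $s\in\{\pm1\}^p$ such that $As=0$ and, in that cell, $|u-\bar c-\delta s_j|\le\delta/2$ on $Z_{2j-1}$ for $j\le p$.*

*Proof.* On an active $Z_k$ we have $\gamma(\bar c,q_i)=\gamma_i+O(\delta)$, except at the at most $2W$ pixels in rows $0$ and $H$. Also $|Z_k|\le C/\delta$. Lemma 4.2 therefore gives

$$\Big|\sum_{Z_k}B_i(u_i)-\frac12\sum_{Z_k}\gamma_iv_i^2\Big|\le P\delta^2\qquad\text{whenever }\max_{Z_k}|v_i|\le P\delta.\tag{4.9}$$

*For claim (1).* Define $u^s$ by (4.6), using the block input $(-2+s_1,\dots,-2+s_p,-2)$. Since $As=0$, the state again returns to $V^\circ$. At $o_{2j-1}$, $j\le p$, replace the value by a minimizer in the definition of $G(\bar c+\delta s_j)$. This minimizer lies in $[f_*,\bar c+\delta]$.

We evaluate the terms $\rho_i(u^s)$.

- For $y<0$, $D_iu^s$ is a positive multiple of $\xi_i$ by Lemma 4.3(3), so $\rho_i=0$.
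- For $0\le y<H$, the jumps between rectangles have the sign of $\chi$. Only the three terms at each active center can be nonzero, and they sum to $(2+\sqrt2)|u^s_{o_{2j-1}}-\bar c-\delta s_j|$.
- For $y=H$, only the $2p+2$ interface pixels contribute. There $D_iu^s=(O(\delta),-\bar c/2+O(\delta))$, so $\rho_i=O(\delta^2)$.
- For $y>H$, we have $\rho_i=0$.

Outside the active sets $Z_k$, at most $P$ regular pixels have $v_i\ne0$. At these, $|v_i|\le P\delta$ by Lemma 4.3(2), so their terms $B_i$ sum to at most $P\delta^2$. By (4.2) and (4.9), each active rectangle contributes at most

$$\Gamma\delta^2/2-\sigma\delta+P\delta^2=-\sigma\delta/2+P\delta^2.$$

This proves (1) and fixes $P_1$.

*For claim (2).* Let $\mathcal E_k=\sum_{Z_k}B_i+\alpha_2\sum_{Z_k'}\rho_i$. For active $k$, include in $\mathcal E_k$ also the $k$th term of the last sum in $\mathcal E$. The remainder $\mathcal E'=\mathcal E-\sum_k\mathcal E_k$ is a sum of nonnegative terms.

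Jensen's inequality gives $\sum_{Z_k}\gamma_iv_i^2\ge\Gamma_k\zeta_k^2$. Lemmas 4.1, 4.2 and 4.4 then yield

$$\begin{aligned}
\mathcal E_k&\ge c\zeta_k^2/\delta+c\operatorname{osc}_k&&(k\text{ passive}),\\
\mathcal E_k&\ge\sum_{Z_k}B_i+c\operatorname{osc}_k-\sigma|\zeta_k|-C\zeta_k^2\ \ge\ c\zeta_k^2/\delta+c\operatorname{osc}_k-C\delta&&(k\text{ active}).
\end{aligned}$$

Since $\mathcal E\le0$, it follows that $|\zeta_k|+\operatorname{osc}_k\le P\delta$ for all $k$. Now (4.9) applies. As $\Gamma\delta=\sigma$, it improves the active estimate to

$$\mathcal E_k\ge-\frac{\sigma\delta}2+\frac\Gamma2(|\zeta_k|-\delta)^2+c\operatorname{osc}_k-P\delta^2.$$

Sum these estimates and compare with $\mathcal E\le\mathcal E_*+\delta^2$. With $s_j=\operatorname{sign}\zeta_{2j-1}$, we obtain $\mathcal E'\le P\delta^2$ and

$$|v-\delta s_j|\le P\delta^{3/2}\ \text{ on active }Z_{2j-1},\qquad|v|\le P\delta^{3/2}\ \text{ on passive }Z_k.\tag{4.10}$$

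It remains to prove $As=0$. Put $V_y(x)=v(x,-y)$ for $0\le y\le m$. The bound on $\mathcal E'$ and (4.10) give, within the cell,

$$\sum_x\|V(x)\|^2\le P\delta^2,\qquad|V_0(x)|\le P\delta.\tag{4.11}$$

Let $i$ be a pixel with $y<0$ that is not in the last column of the cell. Then $|D_iu|\le P\delta$ and $\rho_i\le P\delta^2$. Hence

$$|D_iu|^2-(\xi_i\cdot D_iu)^2\le2|D_iu|\rho_i\le P\delta^3.$$

The left side is the squared component of $D_iu$ orthogonal to $\xi_i$, and $D_i\bar u$ is parallel to $\xi_i$. Therefore $V$ satisfies (4.3) with an error of at most $P\delta^{3/2}$ in each step.

Let $K'=\lceil\delta^{-1/3}\rceil$, so that $K'\le CH^{2/3}<H/3$. By (4.11), one of the $K'$ columns preceding $x=1$ has $\|V(x)\|\le P\delta/\sqrt{K'}$. The coefficients $\vartheta$ vanish on these columns, so

$$\|V(1)\|\le P\delta/\sqrt{K'}+K'P\delta^{3/2}\le P\delta^{7/6}.$$

The columns following $x=L$ give the same bound for $V(L)$.

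By (4.10), on $1\le x\le L$ the input differs from the block input $(\delta s,0)$ by at most $P\delta^{3/2}$. Superposition and Lemma 4.3(1),(2) now give $\beta\delta\|As\|\le P\delta^{7/6}$. Thus $\|As\|\le P\delta^{1/6}<1$. Since $As$ is an integer vector, it is zero. $\square$

### 4.4. The converse theorem

**Theorem 4.1.** *Let $\Omega=\Omega_1$, and let $\alpha_1,\alpha_2>0$ satisfy (4.1).*

1. *For every $p\ge1$ there are $n$ and $f\in[f_-,M]^N$ such that at least $2^p$ images satisfy $T(u)=\{u\}$.*
2. *Let $\alpha_1,\alpha_2$ be fixed rational numbers and fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial time algorithm, given $n$ and rational data $f\in[f_-,M]^N$, always returns $u\in\Omega_1$ with*

$$J(u)\le\min_{\Omega_1}J+N^{1-\varepsilon}.$$

*Proof.* For (1), take $m=1$, $A=0$ and $n=n_0$. By Lemma 4.5, the sublevel set $\{u\in\Omega_1:\mathcal E(u)\le\mathcal E_*\}$ splits into $2^p$ disjoint nonempty compact sets, indexed by the signs. A minimizer $u$ of $J$ on one of them is a local minimizer of $J$ on $\Omega_1$. For any $w\in R(u)$, the convex function $E(w,\cdot)$ majorizes $J$ and agrees with it at $u$. Hence $u=S(w)$.

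For (2), we reduce from Exact Cover, which is NP-complete [12]. Given a 0-1 matrix $A_0$, it asks for a 0-1 vector $z$ with $A_0z=\mathbf 1$. Append the column $A_0\mathbf 1-2\cdot\mathbf 1$ to $A_0$ to obtain $A$. Up to a global change of sign, the solutions $s\in\{\pm1\}^p$ of $As=0$ are exactly the vectors $(2z-\mathbf 1,1)$.

Construct $f$ as in Section 4.3. Choose a multiple $n$ of $n_0$, polynomial in $\ell$, such that

$$(N/n_0^2)\,\delta^2\ge N^{1-\varepsilon}+2.$$

The entries of $f$ depend on the four numbers of Lemma 4.1 through explicit formulas with polynomially bounded Lipschitz constants. We can therefore compute, in polynomial time, rational data $\tilde f\in[f_-,M]^N$ with $\|\tilde f-f\|_\infty\le f_-/N$. Let $\tilde J$ be the corresponding functional. For $u\ge f_-$, the minimizing $w$ also satisfies $w\ge f_-$, so $|\tilde J(u)-J(u)|\le1$.

Run the supposed algorithm on $\tilde f$ and truncate its output to $[f_-,M]$. Truncation does not increase $\tilde J$. If $As=0$ has a solution in signs, the resulting image $u$ satisfies

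$$J(u)\le J(u^s)+N^{1-\varepsilon}+2.$$

By (4.7) and Lemma 4.5(1), one of the $N/n_0^2$ cells has $\mathcal E(u)\le\mathcal E_*+\delta^2$. By Lemma 4.5(2), the signs of $u-\bar c$ on its active sets $Z_k$ solve $As=0$, and they can be read with margin $\delta/2$. Testing the signs from every cell decides Exact Cover in polynomial time. $\square$

The case $\tau=0$ gives the corresponding statement for the AA model.

**Corollary 4.1.** *Let $J(u)=\sum_i(\log u_i+f_i/u_i)+\alpha_2\|u\|_{TV}$, and fix $\varepsilon\in(0,1)$.*

1. *If $\alpha_2\le(2-\sqrt2)/4$, then for every $f>0$, $J$ has exactly one local minimizer on $(0,1]^N$. It solves the strictly convex problem of minimizing $J$ over $0<u\le\min\{2f,1\}$.*
2. *For each fixed rational $\alpha_2>(2-\sqrt2)/4$, minimizing $J$ on $(0,1]^N$ within $N^{1-\varepsilon}$ is NP-hard. On $(0,\infty)^N$ this holds for each fixed rational $\alpha_2>0$.*

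*Proof.* In (1) we have $\kappa\le1/2$. The argument of Lemma 3.2 shows that a local minimizer satisfies $h_{f_i}'(u_i)\le1/2$. Since $u\le1$, (2.3) gives $u\le2f$, and $J$ is strictly convex on this region. A minimizer exists because the sublevel sets are compact.

The first claim in (2) is the proof of Theorem 4.1(2) with $\tau=0$. That proof truncates the output to $[f_-,M]$, so it also applies on $(0,\infty)^N$, for example with $\alpha_2=1$. Replacing $(u,f)$ by $(u/\alpha_2,f/\alpha_2)$ transfers this case to any other $\alpha_2$ and changes the energy only by a constant. $\square$

## 5. Conclusion

The algorithm of Liu and Lu converges without the constraint $u\le2f$. For $\alpha_1>3/2$, its limit on the natural box is independent of the initial guess, for all data and image sizes, exactly when (3.1) holds. Under the strict inequality it converges linearly to the global minimizer. When (3.1) fails and the parameters are rational, even approximate global minimization is NP-hard.

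For $\alpha_1=5$ the threshold is $\alpha_2=0.1546\ldots$. The pairs $(\alpha_1,\alpha_2)=(5,0.2)$, $(5,0.4)$ and $(6,0.85)$ used in [14] all have $\Theta>1$. For these values Theorem 3.1(1) guarantees convergence on the natural box, while Theorem 4.1 shows that the limit need not be unique. This is a worst-case statement about constructed data, and it does not address typical noisy images. Sharpness in the remaining range $1<\alpha_1\le3/2$, $\kappa>\alpha_1$ is not claimed.

## References

[1] B. ALEXEEV AND R. WARD, *On the complexity of Mumford-Shah type regularization, viewed as a relaxed sparsity constraint*, arXiv:1001.2952, (2010).

[2] H. ATTOUCH, J. BOLTE, P. REDONT, AND A. SOUBEYRAN, *Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka-Łojasiewicz inequality*, Math. Oper. Res. 35 (2010), 438–457.

[3] G. AUBERT AND J.-F. AUJOL, *A variational approach to removing multiplicative noise*, SIAM J. Appl. Math. 68 (2008), 925–946.

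[4] M. BEN-OR AND R. CLEVE, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput. 21 (1992), 54–58.

[5] J. BOLTE, A. DANIILIDIS, A. LEWIS, AND M. SHIOTA, *Clarke subgradients of stratifiable functions*, SIAM J. Optim. 18 (2007), 556–572.

[6] J. BOLTE, S. SABACH, AND M. TEBOULLE, *Proximal alternating linearized minimization for nonconvex and nonsmooth problems*, Math. Program. 146 (2014), 459–494.

[7] A. CHAMBOLLE, V. CASELLES, D. CREMERS, M. NOVAGA, AND T. POCK, *An introduction to total variation for image analysis*, in: *Theoretical Foundations and Numerical Methods for Sparse Recovery*, De Gruyter, (2010), 263–340.

[8] L. DENIS, F. TUPIN, J. DARBON, AND M. SIGELLE, *SAR image regularization with fast approximate discrete minimization*, IEEE Trans. Image Process. 18 (2009), 1588–1600.

[9] Y. DONG AND T. ZENG, *A convex variational model for restoring blurred images with multiplicative noise*, SIAM J. Imaging Sci. 6 (2013), 1598–1625.

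[10] Y. HUANG, M. NG, AND Y.-W. WEN, *A new total variation method for multiplicative noise removal*, SIAM J. Imaging Sci. 2 (2009), 20–40.

[11] H. ISHIKAWA, *Exact optimization for Markov random fields with convex priors*, IEEE Trans. Pattern Anal. Mach. Intell. 25 (2003), 1333–1336.

[12] R. M. KARP, *Reducibility among combinatorial problems*, in: *Complexity of Computer Computations*, Plenum, (1972), 85–103.

[13] Z. LI, Y. LOU, AND T. ZENG, *Variational multiplicative noise removal by DC programming*, J. Sci. Comput. 68 (2016), 1200–1216.

[14] M. LIU AND X. LU, *An efficient variational model for multiplicative noise removal*, Numer. Math. Theor. Meth. Appl. 15 (2022), 125–140.

[15] M. NIKOLOVA, *Analytical bounds on the minimizers of (nonconvex) regularized least-squares*, Inverse Probl. Imaging 2 (2008), 133–149.

[16] T. POCK, D. CREMERS, H. BISCHOF, AND A. CHAMBOLLE, *Global solutions of variational models with convex regularization*, SIAM J. Imaging Sci. 3 (2010), 1122–1145.

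[17] L. RUDIN, S. OSHER, AND E. FATEMI, *Nonlinear total variation based noise removal algorithms*, Phys. D 60 (1992), 259–268.

[18] J. SHI AND S. OSHER, *A nonlinear inverse scale space method for a convex multiplicative noise model*, SIAM J. Imaging Sci. 1 (2008), 294–321.

[19] A. J. WILKIE, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, J. Amer. Math. Soc. 9 (1996), 1051–1094.

[20] S. YANG, L. RATTI, AND Z. GUO, *A geometry-based deep equilibrium model for image restoration under multiplicative Gamma noise*, arXiv:2608.04944, (2026).
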